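\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ha}{\hat{\alpha}}

\title{\bf General formation control for double-integrator agents\\ without an inertial reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider double-integrator agents in a plane that must take up prescribed distances and angular spacings around a target and rotate about it at a prescribed rate $\Omega$, possibly zero. Each agent measures only its range to the target, the angles separating it from its two ring neighbors, and the rates of these quantities. There is no compass or gyroscope, so no agent measures the rotation that is to be controlled. We assume that the agents share a handedness and start on distinct rays from the target, whose acceleration is zero or is fed forward.

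For every number of agents and every admissible formation, we give an explicit, analytic, memoryless and distributed law, with damping gains that are not all equal. It preserves the cyclic order, prevents all collisions, makes the formation Lyapunov stable, and reaches it from almost every initial state. We also determine what is lost with the inertial reference. Among continuous time-invariant laws, even centralized ones with finite-dimensional memory, a formation can be asymptotically stabilized if and only if it rotates, and never globally. When it rotates, two memory variables in one agent suffice for local exponential stability together with almost global convergence.
\end{abstract}

\section{Introduction}

Teams of mobile robots are often asked to hold a geometric pattern where no positioning system is available. A central question in formation control is therefore how little each robot needs to know about the world outside the team \cite{survey}.

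For kinematic agents, a common orientation is known to be unnecessary. Order-preserving circle formations were obtained in \cite{WXC}, and a limit-cycle design with collision avoidance in \cite{WX}. General patterns around a target were treated in \cite{WLXSX}. More recently, almost global convergence with misaligned frames was proved on any connected graph, with neighbors exchanging scalars \cite{ZWG}.

For double integrators, Wang, Xia, Sun, Fan and Xie \cite{source} posed the \emph{general formation problem}, in which the radii, the angular spacings and the rotation rate are arbitrary. Their controller consists of a converging part and a layout part, and is expressed in each agent's Frenet--Serret frame, whose first axis lies along the line of sight to the target. They proved local stability for one agent. The sequel \cite{journal} analyzes convergence for evenly spaced formations on one circle.

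These controllers still use one quantity that cannot be found by watching the team. In the Frenet--Serret frame the target always lies on the first axis, so differentiating its observed position gives only the range rate. The tangential relative velocity, on which the controllers depend, requires the rate at which the frame itself turns. It must come from a gyroscope, the stars or the ground. The velocity damping in other second-order formation laws \cite{GJC,SS} likewise refers to something outside the team. The issue is specific to second-order agents, because their dynamics contain centrifugal and Coriolis terms.

This paper asks whether the general formation problem can be solved with no such reference. We call the admissible laws \emph{gyro-free}. Under the assumptions of Section~\ref{se:problem}, we prove the following.
\begin{itemize}
\item An explicit memoryless distributed law solves the problem from almost every initial state, for every team size and every admissible formation, rotating or static. It gives Lyapunov stability, order preservation and collision avoidance. It uses no leader and no communication, but its damping gains must not all be equal (Theorem~\ref{th:main}).
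\item For locally Lipschitz memoryless laws, ``almost every'' cannot be improved to ``every''. Moreover, no continuous time-invariant law with finite-dimensional memory makes a static formation asymptotically stable (Theorem~\ref{th:limits}). The second obstruction also holds without a target, in the plane and for non-collinear shapes in space (Corollary~\ref{co:space}).
\item Every rotating formation can be made locally exponentially stable and almost globally attractive if one agent has two memory variables (Theorem~\ref{th:exp}).
\end{itemize}
To our knowledge, formation control of double integrators has not previously been solved under this sensing model. Our laws differ from that of \cite{source}, whose convergence we do not study.

The main idea is to let a wrong rotation rate destabilize itself. A wrong centrifugal force displaces the agents radially, and the converging part turns this displacement into an oscillation. Agents with different gains cannot oscillate in unison, so the Coriolis effect disturbs their spacing. In restoring the spacing, the layout part dissipates a function that contains the unmeasured rotation error.

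Several ingredients come from earlier work. Detecting rotation from internal forces is Newton's thought experiment with two globes. The division of the controller into two parts follows \cite{WX,source}. Barrier couplings on the circle appear in \cite{MLGS}, and our layout part applies standard backstepping to such a coupling. The obstruction is a mechanical relative of Coron's example $\dot x=u$, $y=x^2$ \cite{Coron94}, which was extended in \cite{BGSS}. Alternating between probing and correcting, as we do for Theorem~\ref{th:exp}, is also in the spirit of \cite{Coron94}.

Section~\ref{se:problem} states the problem. Section~\ref{se:main} contains the control laws and all proofs. Section~\ref{se:examples} gives examples, and Section~\ref{se:conclusions} lists what remains open.

\section{Problem formulation}\label{se:problem}

There are $N\ge2$ point agents and a target in the plane, with
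\[
\ddot{\mathbf p}_i=\mathbf u_i\quad(i=1,\dots,N),\qquad \ddot{\mathbf p}_0=\mathbf a_0 .
\]
Write $\bar{\mathbf p}_i=\mathbf p_i-\mathbf p_0=\rho_i[\cos\alpha_i,\sin\alpha_i]^T$. We assume that initially no agent is at the target and no two agents lie on the same ray from it. This excludes a set of measure zero. The agents are labeled counterclockwise, and the neighbors of $i$ are $i^\pm=i\pm1$ modulo $N$. The counterclockwise angle from $i$ to $i^+$, seen from the target, is $\ha_i$. Thus $\ha$ starts in
\[
\Delta=\Big\{\ha\in\R^N:\ \ha_i>0,\ \sum_i\ha_i=2\pi\Big\}.
\]
As in \cite{source}, an \emph{admissible general formation} consists of spacings $d\in\Delta$, radii $R_i>0$ and a rate $\Omega\in\R$. Also as in \cite{source}, the agents agree on the counterclockwise sense, and $\mathbf a_0$ is available in each local frame for feedforward. The last assumption is vacuous for a target with constant velocity.

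Any input can be written as
\begin{equation}\label{eq:input}
\mathbf u_i=\begin{bmatrix}E_i&-\Gamma_i\\ \Gamma_i&E_i\end{bmatrix}\bar{\mathbf p}_i+\mathbf a_0 ,
\end{equation}
and this formula has the same form in every right-handed frame. Put $r_i=\ln(\rho_i/R_i)$, $s_i=\dot r_i$ and $\omega_i=\dot\alpha_i$. Differentiating $\bar{\mathbf p}_i$ twice gives
\begin{equation}\label{eq:plant}
\dot r_i=s_i,\qquad \dot s_i=\omega_i^2-s_i^2+E_i,\qquad
\dot{\ha}_i=\omega_{i^+}-\omega_i,\qquad \dot\omega_i=-2s_i\omega_i+\Gamma_i .
\end{equation}
The state and the desired state are
\[
x=(r,s,\ha,\omega)\in\X=\R^N\times\R^N\times\Delta\times\R^N,\qquad x^*=(0,0,d,\Omega\one).
\]
Convergence to $x^*$ expresses both objectives of \cite{source}, target circling and distribution adjustment. While $x\in\X$, the cyclic order is preserved and no agent meets another agent or the target. Null sets in the $(4N-1)$-dimensional space $\X$ correspond to null sets of initial positions and velocities.

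In the Frenet--Serret frame of agent $i$, the target is at $(-\rho_i,0)$ and agent $j$ is at
\[
\big(\rho_j\cos(\alpha_j-\alpha_i)-\rho_i,\ \rho_j\sin(\alpha_j-\alpha_i)\big).
\]
Hence all positions observed in these frames, and their first derivatives, are functions of
\[
y=(r,\ha,s,\dot{\ha}).
\]
Conversely, $r_i$, $\ha_i$, $\ha_{i^-}$ and their rates can be computed from observations of the target and the two neighbors in any frame, however it turns. The vector $y$ determines the state except for the common part of the $\omega_i$.

\begin{definition}[Gyro-free law]\label{def:law}
A \emph{gyro-free law} is an input (\ref{eq:input}) with
\[
(E,\Gamma)=K(y,\xi),\qquad \dot\xi=G(y,\xi),
\]
where $K$ and $G$ are continuous and the memory $\xi$ lies in a finite-dimensional manifold without boundary. It is \emph{memoryless} if there is no $\xi$. It is \emph{distributed} if agent $i$ uses only $r_i$, $\ha_i$, $\ha_{i^-}$, their rates, and its own memory.
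\end{definition}

\begin{definition}[Gyro-free General Formation Problem]\label{def:problem}
Given an admissible formation, find a distributed gyro-free law under which every solution stays in $\X$ for all $t\ge0$, the desired state is Lyapunov stable, and $x(t)\to x^*$ from almost every initial state.
\end{definition}

\section{Main results}\label{se:main}

We first solve this problem with a memoryless law. We then prove the limitations of all gyro-free laws, and finally return to rotating formations.

\subsection{Limit-cycle-based control design}

Define
\[
f_i=\frac{d_{i^-}}{\ha_{i^-}}-\frac{d_i}{\ha_i},\qquad g(z)=1+\tfrac12\tanh z .
\]
The converging part and the layout part of our law are
\begin{align}
E_i&=s_i^2-\Omega^2-\frac{r_i}{g(r_is_i)}-k_is_i^3-\kappa f_i, \label{eq:E}\\
\Gamma_i&=2s_i(\Omega+f_i)+\dot f_i+e^{-4r_i}f_i. \label{eq:Gamma}
\end{align}
The gains satisfy
\begin{equation}\label{eq:gains}
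k_i\ge1,\qquad k_1,\dots,k_N\ \text{are not all equal},\qquad 4\kappa\Omega>1\ \text{ if }\Omega\ne0 .
\end{equation}
If $\Omega=0$, then $\kappa$ is arbitrary. These conditions place no restriction on $N$, $d$ or the radii. Since $\dot f_i$ is a function of $\ha_i$, $\ha_{i^-}$ and their rates, the law is gyro-free, memoryless, distributed and analytic on $\X$.

For the analysis we replace $\omega_i$ by the unmeasured variable
\[
c_i=e^{2r_i}(\omega_i-\Omega-f_i).
\]
By (\ref{eq:plant}), $\dot c_i=e^{2r_i}[\Gamma_i-2s_i(\Omega+f_i)-\dot f_i]$. The closed loop therefore consists of the angular equations
\begin{equation}\label{eq:angular}
\dot{\ha}_i=\omega_{i^+}-\omega_i,\qquad \dot c_i=e^{-2r_i}f_i,\qquad \omega_i=\Omega+f_i+e^{-2r_i}c_i,
\end{equation}
and the radial equations
\begin{equation}\label{eq:radial}
\dot r_i=s_i,\qquad \dot s_i=w_i-\frac{r_i}{g(r_is_i)}-k_is_i^3,\qquad w_i=\omega_i^2-\Omega^2-\kappa f_i .
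\end{equation}
Note that $\sum_if_i=0$. Also, $f=0$ means that all ratios $d_i/\ha_i$ agree, which on $\Delta$ is equivalent to $\ha=d$.

The layout part is dissipative whatever the radii do.

\begin{lemma}\label{le:V}
Let $U=\sum_id_i\ln(d_i/\ha_i)$ and $V=U+\frac12\sum_ic_i^2$. Then $U\ge0$, with equality only at $\ha=d$, and the sublevel sets of $U$ are compact in $\Delta$. Along any motion in $\X$,
\begin{equation}\label{eq:Udot}
\dot U=-\sum_if_i(\omega_i-\Omega).
\end{equation}
Along (\ref{eq:angular}), $\dot V=-\sum_if_i^2$.
\end{lemma}

\begin{proof}
On $\Delta$ we have $U=\sum_id_i\phi(\ha_i/d_i)$ with $\phi(z)=z-1-\ln z$. This function is nonnegative, vanishes only at $1$, and tends to infinity as $z\to0$. This proves the first claims. Next,
\[
\dot U=-\sum_i\frac{d_i}{\ha_i}(\omega_{i^+}-\omega_i)=-\sum_if_i\omega_i ,
\]
which is (\ref{eq:Udot}) because $\sum_if_i=0$. Finally,
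\[
\dot V=-\sum_if_i(f_i+e^{-2r_i}c_i)+\sum_ic_ie^{-2r_i}f_i=-\sum_if_i^2 .\qedhere
\]
\end{proof}

The converging part has negative linear damping at every rest position with $r_i\ne0$. Nevertheless it is well behaved globally.

\begin{lemma}\label{le:radial}
Let $k\ge1$, let $w$ be continuous, and consider a solution on $[0,t_1)$, $t_1\le\infty$, of
\begin{equation}\label{eq:osc}
\dot r=s,\qquad \dot s=w(t)-\frac{r}{g(rs)}-ks^3 .
\end{equation}
\begin{enumerate}
\item[i)] If $w$ is bounded above (below), then $r$ is bounded above (below). If $w$ is bounded, so is $s$.
\item[ii)] For $w\equiv0$, the origin is globally asymptotically stable.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $\frac12<g<\frac32$ and $0<g'\le\frac12$.

i) Suppose $w\le W$. Choose $M>\max\{r(0),0\}$ with $2M/3\ge W+1$. Then $\dot s\le-1-ks^3$ whenever $r\ge M$. Consider a maximal time interval on which $r>M$; it begins with $r=M$. On it, $s$ can cross zero only downward, so $r$ increases only on an initial subinterval. There $s>0$ and $\dot s\le-1-s^3$, so the increase is at most
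\[
\int_0^\infty\frac{z\,dz}{1+z^3}<2 .
\]
Hence $r\le M+2$. The symmetry $(r,s,w)\mapsto(-r,-s,-w)$ gives the lower bound. If $w$ is bounded, then $r$ is bounded, and the cubic term makes $|s|$ decrease whenever it is large.

ii) Let
\[
H=\tfrac12r^2+\int_0^sz\,g(rz)\,dz\ \ge\ \tfrac12r^2+\tfrac14s^2 .
\]
For $w=0$,
\[
\dot H=s\int_0^sz^2g'(rz)\,dz-k\,g(rs)s^4\le\Big(\frac16-\frac k2\Big)s^4\le-\frac{s^4}3 .
\]
The only invariant subset of $\{s=0\}$ is the origin, so LaSalle's principle applies.
\end{proof}

\subsection{Analysis of equilibria}

\begin{proposition}\label{pr:eq}
The equilibria of (\ref{eq:angular})--(\ref{eq:radial}) are exactly the points $x_\nu$, $\nu\in\R$, given by
\[
r_i=\nu^2-\Omega^2,\qquad s_i=0,\qquad \ha=d,\qquad \omega_i=\nu .
\]
Moreover $x_\Omega=x^*$, and each level set of $V$ contains finitely many equilibria.
\end{proposition}

\begin{proof}
The equations $\dot r=0$, $\dot c=0$ and $\dot{\ha}=0$ say respectively that $s=0$, that $\ha=d$, and that all $\omega_i$ have a common value $\nu$. Then $\dot s_i=0$ reads $r_i=\nu^2-\Omega^2$. The function
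\[
V(x_\nu)=\tfrac N2(\nu-\Omega)^2e^{4(\nu^2-\Omega^2)}
\]
is analytic in $\nu$ and tends to infinity with $|\nu|$, so it takes each value finitely often.
\end{proof}

Thus $x_\nu$ is a scaled copy of the desired pattern, rotating at rate $\nu$. The point $x_{-\Omega}$ needs separate attention because it produces exactly the same measurements as $x^*$. The term $\kappa f_i$ is there to destabilize it.

\begin{proposition}\label{pr:unstable}
Under (\ref{eq:gains}), the linearization at each $x_\nu$ with $\nu\ne\Omega$ has an eigenvalue with positive real part.
\end{proposition}

\begin{proof}
In each case we exhibit an invariant subspace of the linearization, using the coordinates $(r,s,\ha,c)$.

\emph{Case I: $\nu^2\ne\Omega^2$.} Consider the variations
\[
\delta r=z_1\one,\qquad \delta s=z_2\one,\qquad \delta\ha=0,\qquad \delta c=0 .
\]
Then $\delta f=0$, and $\delta\omega_i=-2(\nu-\Omega)z_1$ is independent of $i$. Hence $\delta\dot{\ha}=0$ and $\delta\dot c=0$. The gains $k_i$ do not enter the linearization, so this plane is invariant. The dynamics on it have the matrix
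\begin{equation}\label{eq:breath}
\begin{bmatrix}0&1\\ -1-4\nu(\nu-\Omega)&\ \frac12(\nu^2-\Omega^2)^2\end{bmatrix},
\end{equation}
whose trace is positive.

\emph{Case II: $\nu=-\Omega\ne0$.} Here $r_i=0$ and $c_i=-2\Omega$. Define
\begin{equation}\label{eq:L}
(B\theta)_i=\theta_{i^+}-\theta_i,\qquad D=\operatorname{diag}(d),\qquad L=B^TD^{-1}B .
\end{equation}
Then $\delta f=-B^TD^{-1}\delta\ha$, and $L$ is positive semidefinite with kernel spanned by $\one$. Choose $v\ne0$ with $Lv=\eta v$ and $\eta>0$. The variations
\[
\delta r=z_1v,\qquad\delta s=z_2v,\qquad\delta\ha=z_3Bv,\qquad\delta c=z_4v
\]
have $\delta f=-\eta z_3v$ and $\delta\omega=(4\Omega z_1-\eta z_3+z_4)v$. They form an invariant subspace, on which
\[
\dot z_1=z_2,\qquad \dot z_2=-z_1-2\Omega\dot z_3+\kappa\eta z_3,\qquad
\dot z_3=4\Omega z_1-\eta z_3+z_4,\qquad \dot z_4=-\eta z_3 .
\]
The characteristic polynomial is
\begin{multline*}
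(\zeta^2+1)(\zeta^2+\eta\zeta+\eta)-4\Omega\zeta(\kappa\eta-2\Omega\zeta)\\
=\zeta^4+\eta\zeta^3+(1+\eta+8\Omega^2)\zeta^2+\eta(1-4\kappa\Omega)\zeta+\eta .
\end{multline*}
A monic real polynomial with all roots in the closed left half-plane has no negative coefficient. By (\ref{eq:gains}), the coefficient of $\zeta$ is negative.
\end{proof}

\subsection{Analysis of convergence}

The unwanted equilibria are not isolated. We handle them by a standard covering argument; see, e.g., \cite{PP}.

\begin{lemma}\label{le:null}
For a smooth forward complete system, let $\mathcal S$ be a set of equilibria, each having an eigenvalue with positive real part. The initial states whose solutions converge to a point of $\mathcal S$ form a null set.
\end{lemma}

\begin{proof}
Let $\Phi$ be the time-one map, which is a diffeomorphism onto its image. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, each point of $\mathcal S$ has an open neighborhood such that the points whose forward iterates all stay in it lie in a $C^1$ disk of positive codimension. Countably many of these neighborhoods cover $\mathcal S$. A solution converging to a point of $\mathcal S$ eventually stays in one of them. Its initial state therefore lies in the preimage of one of countably many disks under some $\Phi^n$. All these preimages are null.
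\end{proof}

\begin{theorem}\label{th:main}
Let $N\ge2$, let the formation be admissible, and apply the law (\ref{eq:input}), (\ref{eq:E}), (\ref{eq:Gamma}) with gains (\ref{eq:gains}).
\begin{enumerate}
\item[i)] Every solution starting in $\X$ exists for all $t\ge0$ and stays in a compact subset of $\X$. In particular, along each solution the order is preserved, and all distances between agents and to the target are bounded away from zero.
\item[ii)] Every solution converges to some $x_\nu$.
\item[iii)] Almost every solution converges to $x^*$.
\item[iv)] The equilibrium $x^*$ is Lyapunov stable.
\end{enumerate}
\end{theorem}

\begin{proof}
i) On the maximal interval of existence, Lemma~\ref{le:V} confines $\ha$ to a compact subset of $\Delta$ and bounds $c$. Hence $f$ is bounded, and $w_i\ge-\Omega^2-|\kappa f_i|$ is bounded below. By Lemma~\ref{le:radial}, $r_i$ is bounded below. Then (\ref{eq:angular}) shows that $\omega_i$ is bounded, and so is $w_i$. A second application of Lemma~\ref{le:radial} bounds $r_i$ and $s_i$. The solution thus stays in a compact subset of $\X$ and is global.

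ii) Let $\Lambda$ be the limit set of a solution. It is nonempty, compact, connected and invariant, and $V$ has a constant value $V_\infty$ on it. By Lemma~\ref{le:V}, $f=0$ and $\ha=d$ on $\Lambda$. Consequently all $\omega_i$ agree at each point of $\Lambda$, and $c$ is constant along each orbit in $\Lambda$.

Suppose $V_\infty=0$. Then $c=0$ and $w=0$ on $\Lambda$. The projection of $\Lambda$ to each $(r_i,s_i)$-plane is a compact invariant set of the unforced system (\ref{eq:osc}). By Lemma~\ref{le:radial} it is the origin, so $\Lambda=\{x^*\}$.

Suppose $V_\infty>0$. Let $\mathcal K\subset\Lambda$ be the closure of any complete orbit in $\Lambda$. It is compact and invariant, and $c$ is a nonzero constant vector on it. Since $e^{-2r_i}c_i=\omega_i-\Omega$ is independent of $i$, all $c_i$ are nonzero and have the same sign, and
\begin{equation}\label{eq:ratio}
r_i-r_j=\tfrac12\ln(c_i/c_j)\quad\text{is constant on }\mathcal K .
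\end{equation}
Differentiating along orbits shows that all $s_i$ have a common value $\bar s$ and that all $\dot s_i$ agree. The $w_i$ also agree, so (\ref{eq:radial}) gives
\begin{equation}\label{eq:unison}
\frac{r_i}{g(r_i\bar s)}+k_i\bar s^3=\frac{r_j}{g(r_j\bar s)}+k_j\bar s^3\quad\text{on }\mathcal K .
\end{equation}
At a point where $r_1$ attains its maximum over $\mathcal K$, invariance gives $\bar s=0$. There (\ref{eq:unison}) yields $r_i=r_j$. By (\ref{eq:ratio}), $r_i=r_j$ on all of $\mathcal K$. Now (\ref{eq:unison}) reduces to $(k_i-k_j)\bar s^3=0$. The gains are not all equal, so $\bar s=0$ on $\mathcal K$.

Thus $r$, $s$, $\ha$ and $c$ are constant along every orbit in $\Lambda$, and $\Lambda$ consists of equilibria. It is finite by Proposition~\ref{pr:eq}. Being connected, it is a single point.

iii) This follows from ii), Proposition~\ref{pr:unstable} and Lemma~\ref{le:null}.

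iv) Fix $\epsilon>0$. An asymptotically stable equilibrium of a smooth autonomous system is stable under small persistent disturbances (total stability, \cite[\S56]{Hahn}). So there is $\delta>0$ such that a solution of (\ref{eq:osc}), with $k\in\{k_1,\dots,k_N\}$, that starts within $\delta$ of the origin cannot reach distance $\epsilon$ while $|w|\le\delta$. If $V(x(0))$ is small enough, Lemma~\ref{le:V} keeps $c$, $f$ and $\ha-d$ as small as we wish for all time. In particular, we can ensure that $|w_i|\le\delta$ whenever $|r_i|\le\epsilon$. Hence, for $x(0)$ close enough to $x^*$, no $(r_i,s_i)$ ever reaches distance $\epsilon$. Together with the bounds on $c$ and $\ha-d$, this is Lyapunov stability.
\end{proof}

Theorem~\ref{th:main} solves the problem of Definition~\ref{def:problem}. It does not give asymptotic stability, since the unstable points $x_\nu$ accumulate at $x^*$. We next show that for static formations no law can give it.

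\subsection{Limits of gyro-free control}

The \emph{index} of an isolated zero of a continuous vector field on $\R^n$ is its Brouwer degree on a small ball around the zero. An asymptotically stable equilibrium has index $(-1)^n$; see \cite[Theorem 52.1]{KZ} and, for merely continuous fields, \cite[Section 11.1]{Coron07}.

\begin{lemma}\label{le:index}
Consider a continuous vector field
\[
X(\sigma,v,\nu,\xi)=\big(v,\ Y(\sigma,v,\nu,\xi)\big),
\]
where $\nu$ has odd dimension and $Y(\sigma,0,-\nu,\xi)=Y(\sigma,0,\nu,\xi)$. Every isolated zero of $X$ with $\nu=0$ has index $0$.
\end{lemma}

\begin{proof}
The fields $X_t=(v,Y(\sigma,tv,\nu,\xi))$, $0\le t\le1$, all have the same zeros. Hence $X=X_1$ and $X_0$ have the same index. The reflection $S:\nu\mapsto-\nu$ preserves a ball centered at the zero, reverses orientation, and satisfies $X_0\circ S=X_0$. So the index equals its own negative.
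\end{proof}

\begin{theorem}\label{th:limits}
Consider any gyro-free law in the sense of Definition~\ref{def:law}, possibly centralized and with memory.
\begin{enumerate}
\item[i)] If $\Omega=0$, no closed-loop equilibrium $(x^*,\xi^*)$ is asymptotically stable.
\item[ii)] If $\Omega\ne0$ and $(x^*,\xi^*)$ is an equilibrium, then so is $(x_{-\Omega},\xi^*)$, where $x_{-\Omega}=(0,0,d,-\Omega\one)$.
\item[iii)] If the law is memoryless and locally Lipschitz, then for any $\Omega$ some solution either fails to stay in $\X$ for all $t\ge0$ or fails to converge to $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the coordinates $\sigma=(r,\ha_1,\dots,\ha_{N-1})$, $v=\dot\sigma$ and $\nu=\omega_1$, together with a chart for $\xi$. The law depends only on $(\sigma,v,\xi)$. When $v=0$, we have $s=0$ and $\omega=\nu\one$, so the right-hand side of (\ref{eq:plant}) depends on $\nu$ only through $\nu^2$. This proves ii). It also shows that the closed loop has the form in Lemma~\ref{le:index}, which proves i).

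For iii), suppose that all solutions stay in $\X$ and converge to $x^*$. Then $x^*$ is the only equilibrium, so $\Omega=0$ by ii), and $x^*$ has index $0$. Identify $\X$ with $\R^n$ by a diffeomorphism sending $x^*$ to the origin, and let $\Phi_t$ be the flow.

A semiflow on $\R^n$ whose orbits all eventually stay in one bounded set has a compact set that attracts every bounded set \cite[Section 3.4]{Hale}. So for a large closed ball $\mathcal B$ around the origin and a large $t_1$, the set $\Phi_{t_1}(\mathcal B)$ lies in the interior of $\mathcal B$. Therefore $\Phi_{t_1}(x)-x$ has degree $(-1)^n$ on $\mathcal B$. There are no nonconstant periodic orbits, so $(\Phi_t(x)-x)/t$ has no zero on $\partial\mathcal B$ for $0<t\le t_1$. As $t\to0$, it tends uniformly to the closed-loop field. Hence $x^*$ has index $(-1)^n$, a contradiction.
\end{proof}

Neither the target nor the ring is responsible for i). Consider double integrators $\ddot{\mathbf p}_i=\mathbf u_i$ in $\R^n$, $n\in\{2,3\}$, near a configuration whose points are not all coincident if $n=2$, and not collinear if $n=3$. Rotations act freely there. So we can write
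\[
\mathbf p_i=\mathbf p_c+Q\,\mathbf z_i(\sigma),
\]
where $\mathbf p_c$ is the centroid, $Q\in SO(n)$, and $\sigma$ is a local coordinate on the space of shapes. Let $A=Q^T\dot Q$ be the angular velocity. Agents whose frames turn with the shape, and who observe only relative positions and their rates, measure functions of $(\sigma,\dot\sigma)$.

\begin{corollary}\label{co:space}
In this setting, suppose that all $Q^T\mathbf u_i$ and $\dot\xi$ are continuous functions of $(\sigma,\dot\sigma,\xi)$. Then $(\sigma,\dot\sigma,A,\xi)$ obeys an autonomous system that has no asymptotically stable equilibrium with $A=0$.
\end{corollary}

\begin{proof}
With $\mathbf u_c$ the mean input,
\[
Q^T(\mathbf u_i-\mathbf u_c)=\ddot{\mathbf z}_i+\dot A\mathbf z_i+2A\dot{\mathbf z}_i+A^2\mathbf z_i .
\]
Since $(\sigma,Q)$ parametrizes the centered configurations by a local diffeomorphism, these linear equations determine $(\ddot\sigma,\dot A)$. When $\dot\sigma=0$, they contain $A$ only through $A^2$. The skew matrix $A$ has one or three independent entries, so Lemma~\ref{le:index} applies.
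\end{proof}

\subsection{Exponential stabilization of rotating formations}

\begin{theorem}\label{th:exp}
Let the formation be admissible with $\Omega\ne0$. There is a smooth distributed gyro-free law, in which agent $1$ has a memory $(\varphi,\mu)\in S^1\times\R$ and the other agents have none, with the following properties.
\begin{enumerate}
\item[i)] Every solution exists for all $t\ge0$, with $x(t)\in\X$.
\item[ii)] An equilibrium $(x^*,\xi^*)$ is locally exponentially stable and attracts almost every initial state of plant and memory.
\item[iii)] This equilibrium attracts every initial state with $\varphi(0)=0$.
\end{enumerate}
Consequently, by Theorem~\ref{th:limits}, an admissible formation can be asymptotically stabilized by a gyro-free law if and only if $\Omega\ne0$.
\end{theorem}

\begin{proof}
Agent $1$ regulates its own rotation. If its error stays large, the phase $\varphi$ runs once around its circle and triggers a maneuver that identifies and removes the error.

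\emph{Step 1: the law of agent $1$.} Put
\[
\ell=e^{2r_1}\omega_1/\Omega,\qquad q=(e^{4r_1}s_1+r_1)/\Omega^2 .
\]
Then $q$ is measured and $\ell$ is not. By (\ref{eq:plant}),
\begin{equation}\label{eq:lead}
\dot\ell=\tau_1,\qquad \dot q=\ell^2+\tau_2,\qquad \dot r_1=e^{-4r_1}(\Omega^2q-r_1),
\end{equation}
where $\tau_1=e^{2r_1}\Gamma_1/\Omega$ and $\tau_2=[e^{4r_1}(3s_1^2+E_1)+s_1]/\Omega^2$ can be chosen freely.

Let $T\ge1$ be a constant, to be fixed in Step 2. Let $\varphi$ range over $[-3,3T+3]$ with the endpoints identified, and put $J=[-2,-1]$ and $P=[T+1,T+2]$. Choose smooth functions as follows.
\begin{itemize}
\item $a(\varphi)\in[0,1]$ vanishes on $P$ and equals $1$ outside $[T,T+3]$.
\item $b(\varphi)$ is supported in $P$, with $\int b=0$ and $\int b^2=\frac12$.
\item $\gamma(\varphi)\in[0,1]$ vanishes on $[0,3T+3]$ and equals $1$ on $J$. Its restriction to $[-3,0]$ does not depend on $T$.
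\item $\beta(\varphi)\ge0$ is supported in $J$, and $1-\beta$ has exactly two zeros $\varphi_s<\varphi_u$, both simple.
\item $\chi(q)\in[0,1]$ equals $1$ for $|q|\le1$ and $0$ for $|q|\ge2$.
\end{itemize}
With $\psi(z)=z+z^3$ and $m=\mu+bq$, the law is
\begin{align*}
\dot\varphi&=1-\beta(\varphi)\chi(q), & \tau_1&=b'-\gamma q-(1-\gamma)a\psi(m),\\
\dot\mu&=-a\psi(m)+b\psi(q)-b'q, & \tau_2&=-(1+b)^2-\psi(q).
\end{align*}
Let $h=\ell-1-b$ and $Z=2(1+b)h+h^2$. Since $\dot\varphi=1$ outside $J$, we obtain the autonomous system
\begin{equation}\label{eq:pace}
\dot\varphi=1-\beta\chi,\qquad \dot q=-\psi(q)+Z,\qquad
\dot m=-a\psi(m)+bZ,\qquad \dot h=-\gamma q-(1-\gamma)a\psi(m).
\end{equation}

This system is forward complete. Indeed, $\varphi$ crosses $P$ finitely often in finite time. During a crossing, $h$ is constant, so $q$ and $m$ stay bounded. Between crossings, $|m|$ does not increase, so $|\dot h|\le|q|+C$. Also $|q|$ decreases whenever $|q|^3>|Z|$, so $\sup|q|\le C(1+\sup|h|)$, with suprema taken up to the current time. Gronwall's inequality excludes finite escape.

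While $\varphi\in J$, the last three equations of (\ref{eq:pace}) read
\begin{equation}\label{eq:rest}
\dot q=-\psi(q)+2h+h^2,\qquad \dot m=-\psi(m),\qquad \dot h=-q .
\end{equation}
The origin of (\ref{eq:rest}) has characteristic polynomial $(\zeta+1)(\zeta^2+\zeta+2)$ and is exponentially stable. The only other equilibrium, $(q,m,h)=(0,0,-2)$, has the eigenvalue $1$.

\emph{Step 2: solutions that pass through $\varphi=0$.} Every solution of $\dot z=-\psi(z)$ satisfies
\[
|z(T)|\le\epsilon:=(e^{2T}-1)^{-1/2}<1 .
\]
Starting from $\varphi=0$, we therefore have $|m|\le\epsilon$ on arrival at $P$. Across $P$, $h$ is constant and $m$ changes by $\int bZ=h$. So $|m-h|\le\epsilon$ at $\varphi=T+2$. The difference $m-h$ then stays constant until $\varphi=3T+3$.

On $[2T+3,3T+3]$ we again have $|m|\le\epsilon$, and hence $|h|\le2\epsilon$ and $|Z|\le8\epsilon$. Since $\psi'\ge1$, comparison with $\dot z=-\psi(z)$ gives $|q|\le9\epsilon$ at the end of this arc. These bounds hold for every initial state.

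One time unit later, $\varphi$ enters $J$. During that unit, $(q,m,h)$ follows a smooth system that is independent of $T$ and has the zero solution. Fix $T$ so large that, on entry to $J$, the state $(q,m,h)$ lies in a neighborhood from which (\ref{eq:rest}) converges to the origin with $|q|\le1$ throughout. Then $\dot\varphi=1-\beta(\varphi)$, so $\varphi$ stays in $J$ and tends to $\varphi_s$. The solution converges to the exponentially stable equilibrium $(\varphi_s,0,0,0)$ of (\ref{eq:pace}).

\emph{Step 3: all other solutions.} If $\varphi$ never equals $0$, it eventually stays in $J$. There
\[
W=\tfrac12q^2+h^2+\tfrac13h^3\qquad\text{satisfies}\qquad \dot W=-q\psi(q)\le0 .
\]
Suppose that $(q,h)$ is unbounded. The upper bound on $W$ forces $\inf h=-\infty$. So at some time $h<-2$ and $q=-\dot h>0$. This region is forward invariant for (\ref{eq:rest}). Hence $h$ decreases to $-\infty$ and $q\to\infty$. Then eventually $\dot\varphi=1$, and $\varphi$ leaves $J$, a contradiction.

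So $(q,h)$ is bounded, and by LaSalle's principle it tends to $(0,0)$ or $(0,-2)$. Also $m\to0$. Eventually $\chi(q)=1$, so $\varphi$ tends to $\varphi_s$ or $\varphi_u$. Each of the four possible limits other than $(\varphi_s,0,0,0)$ has a positive eigenvalue. By Lemma~\ref{le:null}, almost every solution of (\ref{eq:pace}) converges to $(\varphi_s,0,0,0)$.

By (\ref{eq:lead}), $|r_1|\le\max\{|r_1(0)|,\Omega^2\sup|q|\}$ on any time interval. If the limit is $(\varphi_s,0,0,0)$, then $q$ and $\ell-1$ decay exponentially. Hence so do $r_1$, $s_1$ and $\omega_1-\Omega$.

\emph{Step 4: the other agents.} For $i\ge2$, use (\ref{eq:Gamma}) and $E_i=s_i^2-\Omega^2-2s_i-r_i$. Then
\begin{equation}\label{eq:follow}
\dot c_i=e^{-2r_i}f_i,\qquad \ddot r_i+2\dot r_i+r_i=\omega_i^2-\Omega^2 .
\end{equation}
Let $V_1=U+\frac12\sum_{i\ge2}c_i^2$. By (\ref{eq:Udot}) and $f_1=-\sum_{i\ge2}f_i$,
\[
\dot V_1=-\sum_{i\ge2}f_i^2-f_1(\omega_1-\Omega)\le-\frac12\sum_{i\ge2}f_i^2+\frac{N-1}2(\omega_1-\Omega)^2 .
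\]
So $V_1$ is bounded on finite time intervals. The second equation in (\ref{eq:follow}) has the nonnegative impulse response $te^{-t}$ and an input that is at least $-\Omega^2$. Thus $r_i$ is bounded below. It follows that $\omega_i$, and then $r_i$ and $s_i$, are bounded on finite intervals. This proves i).

Now suppose that (\ref{eq:pace}) converges to $(\varphi_s,0,0,0)$. This holds for almost every initial state of the whole system, and whenever $\varphi(0)=0$. The same bounds then hold on $[0,\infty)$, and $f$ is square integrable. Barbalat's lemma gives $f\to0$, so $\ha\to d$. A second application gives $\dot{\ha}\to0$. Hence all $\omega_i$ tend to $\Omega$, and $(r_i,s_i)\to0$ by (\ref{eq:follow}).

Finally, the linearization at the limit is block triangular, with blocks belonging to $(\varphi,q,m,h)$, to $r_1$, to $(\ha,c_2,\dots,c_N)$, and to the pairs $(r_i,s_i)$ with $i\ge2$. Only the third remains to be checked. Write $\delta\ha=B\theta$ with $\theta_1=0$. Let $L_1$ be the positive definite matrix obtained from $L$ in (\ref{eq:L}) by deleting its first row and column. In the components $2,\dots,N$, the block is
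\[
\dot\theta=-L_1\theta+\delta c,\qquad \delta\dot c=-L_1\theta .
\]
Its eigenvalues solve $\zeta^2+\eta\zeta+\eta=0$ with $\eta>0$. The linearization is therefore Hurwitz, which completes ii) and iii).
\end{proof}

Freezing $\varphi$ at $\varphi_s$ makes this law memoryless and keeps the linearization Hurwitz. Memory is thus used only to enlarge the region of attraction.

\section{Examples}\label{se:examples}

The three scenarios simulated in \cite{source} have $N=6$. They are a circle with $\Omega=-0.2$, two concentric circles with $\Omega=1$, and a right triangle with $\Omega=0$. Take $k_i=1$ for odd $i$ and $k_i=2$ for even $i$, and take $\kappa=-2$, $1$ and $0$ respectively. By Theorem~\ref{th:main}, each formation is reached from almost every initial state, without collisions and without measuring any $\omega_i$. The first two can also be stabilized exponentially. The triangle cannot be stabilized asymptotically by any gyro-free law.

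Unequal gains are necessary for Theorem~\ref{th:main} ii). Let $\Omega=0$ and let all $k_i$ be equal. Fix $\bar c\ne0$. The states with $\ha=d$, $c=\bar c\one$ and identical pairs $(r_i,s_i)$ form an invariant plane. Its only equilibrium solves $r_i=\bar c^2e^{-4r_i}$. This equilibrium is a source in the plane, since (\ref{eq:breath}) has positive trace and determinant. Solutions are still bounded, so the Poincar\'e--Bendixson theorem gives a periodic orbit. On it the team expands and contracts in unison and never stops rotating.

\section{Conclusions}\label{se:conclusions}

Planar double-integrator agents can reach any admissible general formation, including its rotation rate, from almost every initial state using only ranges, angular distances and their rates. One memoryless distributed law does this while preserving order and avoiding collisions. For continuous time-invariant laws, the absence of an inertial reference rules out global asymptotic stability for every formation, and rules out local asymptotic stability exactly for the static ones.

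We have not estimated the convergence rate of the memoryless law or its tolerance of disturbances. It also remains open whether a memoryless law can combine exponential stability with almost global convergence for rotating formations, and whether Theorem~\ref{th:main} has a counterpart in three dimensions.

\end{document}
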